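# Minimal Spreading Speed of Data-Driven Event-Triggered Control on Positive Lattice Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far from a local disturbance a networked controller must act when it is designed from noisy data. We consider lattices of discrete-time linear agents whose data are consistent with a homogeneous plant having nonnegative blocks and a nondegenerate open-loop front speed $v>0$. For controllable agents with matched couplings, an exact model confines all activity to one hop. In contrast, if the data leave any uncertainty in every coupling, then the activity of any causal scheme that stabilizes all consistent plants spreads at upper speed at least $v$ on one of them. More precisely, it cannot trail the front by a lag $g(t)$ with $\int^\infty g(t)t^{-3/2}dt=\infty$. This integral test is exact for scalar chains with finitely many unknown defects. For scalar agents with narrow interval uncertainty and known input gain, the dynamic trigger of Wang, Sun, Wang, Allgöwer, and Chen attains the speed $v$. For controllable vector agents with matched couplings, a switched scheme approaches $v$ as the uncertainty vanishes.

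## I. Introduction

One attraction of event-triggered control in a large network is that agents far from a disturbance can stay silent. Event-triggering schemes (ETSs) for interconnected plants were developed in [2], and dynamic thresholds in [3]. Wang *et al.* [1] combined a dynamic threshold, a relative-state term, and feedback from neighbors. Using the representation of [4], they designed the gains and triggering matrices from noisy data. Their conditions certify stability, while the savings in communication are assessed by simulation. This leaves open how much of the network a better design could keep silent.

With an exact model, system level synthesis can confine a disturbance to a fixed neighborhood [5]. The same holds with noise-free data [6]. Robust performance of localized controllers is treated in [7], and data-driven stabilization of infinite networks in [8]. Known limitations for networked control, such as [9], [10], concern data and triggering rates. We know of no lower bound on the spatial extent of control activity under uncertainty.

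We show that this extent is governed by the linear spreading speed, whose formula is classical [11], [12]. Controls acting on a front can slow it down [13]. Our question is whether controls acting *behind* it can do so. Comparison principles do not settle this, because inputs of both signs may cancel the front by interference. We find that interference can gain almost $\sqrt t$ hops by time $t$, but cannot change the speed.

For nonnegative lattices satisfying Assumption 1 below, our contributions are as follows.

- **c1)** Under arbitrarily small uncertainty in every coupling, we bound the worst-case spreading of all causal schemes, including nonlinear, adaptive, and centralized ones (Theorem 3). The bound is independent of the noise level and the data length. For the controllers of [1], it also has a finite-network form (Corollary 1).
- **c2)** For scalar chains with finitely many unknown defects, we characterize by an integral test how far activity can trail the front (Corollary 2).
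- **c3)** The ETS of [1] has exactly the optimal speed for scalar agents with narrow interval uncertainty and known input gain (Theorem 4). For controllable vector agents with matched couplings, the optimal speed is zero with an exact model, but tends to $v>0$ as the uncertainty tends to zero (Theorem 5).

Section II formulates the problem, Section III proves the results, Section IV gives examples, and Section V concludes.

*Notation.* For $i\in\mathbb Z^d$, $|i|$ is the maximum norm and $i_1$ is the first coordinate. We write $j\sim i$ for nearest neighbors and $\mathbf e_1$ for the first unit vector. States carry the Euclidean norm $|\cdot|$, matrices carry the induced norm, and $\|x\|:=\sup_i|x_i|$. The positive constants $C$ and $\kappa$ may change between occurrences.

## II. Problem Formulation

### A. Event-triggered control of lattice networks

Consider agents with states $x_i\in\mathbb R^n$ obeying
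$$
x_i(t+1)=A_{ii}x_i(t)+\sum_{j\sim i}A_{ij}x_j(t)+B_iu_i(t),\qquad i\in\mathbb Z^d. \tag{1}
$$
Unless stated otherwise, $x_0(0)\ne0$ and all other initial states vanish.

A *scheme* is any deterministic causal rule that selects inputs and transmissions. An agent is *active* at time $t$ if it transmits or applies a nonzero input. Finitely many agents are active at each time. The *reach* $R(t)$ is the largest $|i|$ of an active agent, or zero if there is none. The *speed* is $\limsup_{t\to\infty}R(t)/t$.

Fix $\gamma\in(0,1]$. A trajectory has *rate* $\gamma$ if $\|x(t)\|\le C(1+t)^C\gamma^t$ for some $C$. Every bounded trajectory has rate $1$.

In [1], with the trigger evaluated at every step, the input is
$$
u_i=K_{ii}\hat x_i+\sum_{j\sim i}K_{ij}\hat x_j, \tag{2}
$$
where $\hat x_i$ is the last transmitted state. Put $e_i:=x_i-\hat x_i$ and
$$
\rho_i:=\sigma_1x_i^\top\Omega x_i-e_i^\top\Omega e_i+\sigma_2\sum_{j\sim i}(x_i-x_j)^\top\Omega(x_i-x_j),
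$$
with $\Omega\succ0$. The ETS is
$$
\text{transmit if }\ \eta_i+\theta\rho_i<0,\qquad \eta_i(t+1)=(1-\lambda)\eta_i(t)+\rho_i(t). \tag{3}
$$
The update of $\eta_i$ uses the error after any transmission. Agent $0$ transmits at $t=0$. The other held values start at zero, which needs no transmission.

### B. Plants consistent with noisy data

Each agent has a finite record
$$
X_i^+=A_{ii}X_i+\sum_{j\sim i}A_{ij}X_j+B_iU_i+W_i,\qquad W_i\in\mathcal W_i,
$$
where $\mathcal W_i$ is a known convex set, given for instance by a quadratic or a pointwise bound. The set $\Sigma$ of consistent plants is therefore a product of convex sets, one per agent.

The *reference plant* has $A_{ii}=A_0$, $A_{ij}=A_c$, and $B_i=B$. Let $\mu(s)$ be the spectral radius of
$$
A(s):=A_0+(2\cosh s+2d-2)A_c .
$$

**Assumption 1 (Positive lattice with a nondegenerate front).** The matrices $A_0$ and $A_c\neq0$ are entrywise nonnegative, $A_0+A_c$ is irreducible, and $\mu(0)>\gamma$. The infimum
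$$
v:=\inf_{s>0}\frac1s\ln\frac{\mu(s)}{\gamma} \tag{4}
$$
is attained at some $s_*>0$.

By *scalar agents* we mean $n=1$, $A_0=a>0$, $A_c=c>0$, and known $B_i=1$. For them, Assumption 1 reads $c<\gamma<a+2dc$.

**Assumption 2 (Inexact data).** The reference plant lies in $\Sigma$. For every $j$, the consistent values of $A_{j+\mathbf e_1,j}$, with all other blocks at their reference values, form a set with nonempty interior.

Assumption 2 holds for any data length if the reference plant generated the data and each $W_i$ is interior to $\mathcal W_i$.

Set $\varphi(s):=\ln(\mu(s)/\gamma)-vs$ and $\mu_*:=\mu(s_*)=\gamma e^{vs_*}$. Let $\ell(s)$ be the positive left Perron vector of $A(s)$ of unit length. Fix a limit point $\ell_\infty$ of $\ell(s)$ as $s\to\infty$. The Perron root is simple, so $\mu$ and $\ell$ extend holomorphically near each real $s$.

**Lemma 1 (Dispersion relation).** Under Assumption 1, $\varphi''>0$ and $\varphi(s_*)=\varphi'(s_*)=0$. Moreover, $\varphi(s)\to\infty$ as $s\to\infty$, and $0<v<1$.

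*Proof.* The spectral radius of a nonnegative matrix with log-convex entries is log-convex [14]. Hence the logarithm of the Perron root of $A_0+e^rA_c$ is convex in $r$. Its derivative is positive, because both Perron vectors are positive and $A_c\ne0$. The function $r(s)=\ln(2\cosh s+2d-2)$ has $r''>0$, so $\varphi''>0$.

By (4), $\varphi$ has minimum zero at $s_*$, and thus tends to infinity. Finally, $\mu(s_*)\ge\mu(0)>\gamma$ gives $v>0$, and $\varphi(s)\le(1-v)s+C$ gives $v<1$. ∎

A *lag* is a nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(t)/\ln t\to\infty$ and $g(t)=o(t)$. It is *divergent* if
$$
\int_1^\infty g(t)\,t^{-3/2}\,dt=\infty,
$$
and *convergent* otherwise. A lag of order $\sqrt t/\ln t$ is divergent, and one of order $\sqrt t/\ln^2t$ is convergent.

## III. Main Results

Subsections A and B determine what inputs behind the front can achieve when the model is known. Subsection C derives the data-driven lower bound, and Subsection D gives matching designs.

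### A. Model-based analysis

The first lemma continues an identity across a point where analyticity is lost. It is a variant of Carleson's uniqueness theorem for power series [15], proved with classical tools of quasi-analyticity [16].

**Lemma 2 (Continuation).** Let $g$ be a divergent lag. Let $H_t$, $t\in\mathbb N$, be holomorphic near the disc $|p|\le p_0$, with $|H_t|\le b_t:=Ce^{-\kappa g(t)}$ on that disc. If
$$
F(p):=\sum_{t\ge0}H_t(p)e^{-tp^2}
$$
vanishes for all small $p<0$, then it vanishes for all small $p>0$.

*Proof.* Write $H_t(p)=\sum_jh_{tj}p^j$, so that $|h_{tj}|\le b_tp_0^{-j}$. Define
$$
I_j:=\int_0^\infty\xi^je^{-\xi^2/4}d\xi=2^j\,\Gamma\!\left(\tfrac{j+1}2\right),\qquad
\Psi_{tj}(y):=\sum_{l\ge0}\frac{(-t)^ly^{j+2l}}{l!\,I_{j+2l}} .
$$
Termwise integration gives $\int_0^\infty\Psi_{tj}(p\xi)e^{-\xi^2/4}d\xi=p^je^{-tp^2}$.

With $\nu=(j-1)/2$ and $z=\sqrt t\,y$, the Bessel series gives
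$$
\Psi_{tj}(y)=\frac{y^j}{I_j}\,\Gamma(\nu+1)(2/z)^\nu J_\nu(z).
$$
For $\nu\ge-1/2$, one has $|\Gamma(\nu+1)(2/z)^\nu J_\nu(z)|\le e^{|\operatorname{Im}z|}$ [17, (10.14.4)]. Therefore $\Psi_t:=\sum_jh_{tj}\Psi_{tj}$ is entire, and
$$
|\Psi_t(y)|\le Cb_t\exp\big(D|y|^2+\sqrt t\,|\operatorname{Im}y|\big) \tag{5}
$$
for some $D>0$ depending only on $p_0$.

Since $g(t)/\ln t\to\infty$, the sequence $b_t^{1/2}$ is summable. Thus $\Psi:=\sum_t\Psi_t$ is continuous on $\mathbb R$, and dominated convergence yields
$$
F(p)=\int_0^\infty\Psi(p\xi)e^{-\xi^2/4}d\xi \tag{6}
$$
for small real $p$. By hypothesis, $\int_0^\infty\Psi(-y)e^{-y^2/(4p^2)}dy=0$ for all small $p\neq0$. Uniqueness of the Laplace transform in the variable $y^2$ shows that $\Psi=0$ on $(-\infty,0]$.

Let $\Phi$ be the Fourier transform of $\Psi(y)e^{-2Dy^2}$. Integrating along $\mathbb R$ or along $\operatorname{Im}y=\pm1$, and using (5), we bound the contribution of $\Psi_t$ to $\Phi(\xi)$ by $Cb_t\min\{1,e^{\sqrt t-|\xi|}\}$. Splitting the sum at $t=\xi^2/4$ gives
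$$
|\Phi(\xi)|\le C\exp\big(-\kappa\min\{|\xi|,g(\xi^2/4)\}\big).
$$

We claim that $\int_1^\infty\min\{\xi,g(\xi^2/4)\}\xi^{-2}d\xi=\infty$. If $g(\xi^2/4)\le\xi$ eventually, this follows by substituting $t=\xi^2/4$. Otherwise there are arbitrarily large $\xi_0$ for which $[\xi_0,2\xi_0]$ contributes at least $1/2$.

Hence $\int\ln|\Phi(\xi)|(1+\xi^2)^{-1}d\xi=-\infty$. For the Fourier transform of a nonzero integrable function supported on a half-line, this integral is finite [16, Ch. III]. Thus $\Psi\equiv0$, and (6) proves the claim. ∎

For any sequence of network states, define the *residual*
$$
f_i(t):=x_i(t+1)-A_0x_i(t)-A_c\sum_{j\sim i}x_j(t).
$$
It contains both the inputs and the deviations from the reference plant.

**Theorem 1 (No cancellation from behind).** Let Assumption 1 hold and let $g$ be a divergent lag. Let $x(t)$, $t\ge\tau$, satisfy $\sum_i|x_i(t)|\le C(1+t)^C\gamma^t$, with $x_i(\tau)=0$ for $i_1>m$. Suppose that $f_i(t)=0$ whenever $i_1>r(t)$, where
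$$
r(t)\le m+v(t-\tau)\quad\text{and}\quad r(t)\le vt-g(t)+C\qquad(t\ge\tau). \tag{7}
$$
Then $\ell_\infty^\top\sum_{i_1=m}x_i(\tau)=0$.

*Proof.* Since $g$ is nondecreasing, we may shift time and take $\tau=0$. By (7), $x(t)$ is supported in $i_1\le m+t$. For $s$ near the positive axis, put
$$
Y_t(s):=\sum_ie^{si_1}\ell(s)^\top x_i(t),\qquad Z_t(s):=\sum_ie^{si_1}\ell(s)^\top f_i(t).
$$
Then $Y_{t+1}=\mu Y_t+Z_t$. Consequently,
$$
F(s):=Y_0(s)+\sum_{t\ge0}\mu(s)^{-t-1}Z_t(s)=\lim_{t\to\infty}\mu(s)^{-t}Y_t(s)
$$
wherever the series converges. Its terms obey
$$
|\mu^{-t-1}Z_t|\le C\frac{|\ell|}{|\mu|}(1+t)^C\exp\big(-t\operatorname{Re}\varphi+(r(t)-vt)\operatorname{Re}s\big). \tag{8}
$$
By Lemma 1, $F$ is analytic on $(0,s_*)$ and on $(s_*,\infty)$.

For small $s>0$ we have $\gamma e^s<\mu(s)$, and hence
$$
|\mu^{-t}Y_t|\le C(1+t)^Ce^{sm}(\gamma e^s/\mu)^t\to0 .
$$
Therefore $F=0$ throughout $(0,s_*)$.

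Near $s_*$, choose a holomorphic coordinate $p$, increasing on the real axis, such that $\varphi(s)=p^2$. Then $F=\sum_tH_t(p)e^{-tp^2}$, where $H_t=\mu^{-1}\gamma^{-t}e^{-vst}Z_t$ and $Y_0$ is added to $H_0$. On a small disc, the second bound in (7) gives
$$
|H_t|\le C(1+t)^Ce^{-s_*g(t)/2}\le Ce^{-\kappa g(t)}.
$$
By Lemma 2, $F$ vanishes just to the right of $s_*$, and hence on $(s_*,\infty)$.

The first bound in (7), together with (8), now yields
$$
|e^{-sm}Y_0(s)|\le\frac C{\mu(s)}\sum_{t\ge0}(1+t)^Ce^{-t\varphi(s)}\to0\qquad(s\to\infty).
$$
Along a sequence with $\ell(s)\to\ell_\infty$, the left side tends to $|\ell_\infty^\top\sum_{i_1=m}x_i(0)|$. ∎

**Remark 1 (Related obstruction).** For a fixed control region, a related phenomenon is the lack of null controllability of the heat equation on a half-line [18]. Here the control region expands. If it expands at a speed below $v$, ordinary analytic continuation can replace Lemma 2. The lemma is needed at the critical speed.

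### B. Model-based controller design

We next show that convergent lags are achievable.

**Theorem 2 (Trailing the front).** Consider the reference plant with scalar agents and $d=1$, under Assumption 1. Let $g$ be a convergent lag. For every initial time and finitely supported initial state, there is an input with $u_i(t)=0$ for $|i|>vt-g(t)$ such that $\|x(t)\|\le C\gamma^t$.

*Proof.* Rescaling $x(t)$ by $\gamma^{-t}$, we may assume $\gamma=1$. It suffices to prove the following.

*Claim.* For every convergent lag $g$ and finitely supported sequence $(X_i)$, there is a solution $y$ of the uncontrolled equation with $y_i(0)=X_i$ for $i\ge1$ that is bounded on $\{(i,t):i\ge vt-g(t)-2\}$.

Indeed, put $r(t)=vt-g(t)$, and apply zero input until a time $t_0$ from which $r\ge2$. Apply the claim to $x(t_0)$ and to its reflection, with the lag $g(\cdot+t_0)$. This gives uncontrolled solutions $y^+$ and $y^-$ starting at $t_0$. For $t>t_0$, prescribe $x_i(t)=y^\pm_i(t)$ if $\pm i>r(t)-2$, and $x_i(t)=0$ otherwise. This trajectory is bounded. Since $r(t+1)<r(t)+1$, its residual vanishes for $|i|>r(t)$. We take the residual as the input.

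*Step 1: A regular majorant.* The series $\sum_l2^{-l}(1+g(4^{l+1}))$ converges. Choose $w_l>0$ with $\sum_l2^{-l}w_l<\infty$ and $w_l/(1+g(4^{l+1}))\to\infty$. Set
$$
G(t):=\sum_{l\ge0}w_l\min\{t/4^l,(t/4^l)^{1/4}\}.
$$
Then $G$ is increasing and concave, $G(0)=0$, and $G(t)/t^{1/4}$ is nondecreasing. Also, $G/(1+g)\to\infty$ and $\int_1^\infty G(t)t^{-3/2}dt<\infty$. In particular, $G(t)=o(\sqrt t)$.

*Step 2: A sequence with vanishing moments.* We use the classical product construction [16, Ch. IV]. Let $n_l=\lceil G(4^{l+1})\rceil$, and choose $l_0$ with $\sum_{l\ge l_0}e\,n_l2^{-l}<\pi$. The function
$$
E(y):=\prod_{l\ge l_0}\left(\frac{\sin(e2^{-l}y)}{e2^{-l}y}\right)^{n_l}
$$
is the characteristic function of a sum of independent uniform variables, with compact support in $(-\pi,\pi)$. For $2^l\le|y|\le2^{l+1}$ and $l\geq l_0$, the $l$th factor gives $|E(y)|\le e^{-G(y^2)}$. The sum therefore has a smooth density. Differentiating its Fourier series at $\pi$ yields
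$$
\sum_{q\in\mathbb Z}(-1)^qE(q)q^{2j}=0\qquad(j\ge0).
$$

Choose $m\ge0$ with $X_i=0$ for $i>m$. The series $\sum_q(-1)^qE(q)\zeta^{q^2}$ has constant term one. Multiply it by the degree-$m$ Taylor polynomial of its reciprocal, and write the result as $\sum_k\chi_k\zeta^k$. Index shifts preserve the vanishing of all moments, and $G$ is subadditive. Hence
$$
\chi_0=1,\quad\chi_1=\dots=\chi_m=0,\quad|\chi_k|\le Ce^{-G(k)},\quad\sum_k\chi_kk^j=0\quad(j\ge0). \tag{9}
$$

For large $K$, put $J=\lfloor G(K)/8\rfloor$. If $k>K$, then
$$
G(k)\ge G(K)(k/K)^{1/4}\ge G(K)+2J\ln(k/K).
$$
By (9), for $0\le j\le J$,
$$
\Big|\sum_{k\le K}\chi_k(k/K)^j\Big|\le\sum_{k>K}|\chi_k|(k/K)^j\le Ce^{-G(K)/2}\le Ce^{-4J}. \tag{10}
$$
Expanding the exponential, we obtain for complex $w$ with $|w|\le J/(8K)$
$$
\Big|\sum_{k\le K}\chi_ke^{-kw}\Big|\le Ce^{-4J+J/8}+C\sum_{j>J}\frac{(J/8)^j}{j!}\le Ce^{-J}. \tag{11}
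$$

*Step 3: The solution.* Let $\alpha(z)=a+c(z+z^{-1})$ and $z_*=e^{s_*}$, so that $\alpha(z_*)=z_*^v$. On the circle $|z|=z_*$, we have $|\alpha(z)|<|z|^v$ except at $z_*$.

At most one zero of $\alpha$ has modulus at least $z_*$, and it is then a negative number $-z_0$. In that case $0\le\alpha(z)\le a<|z|^v$ on $[-z_0,-z_*]$, and we add to the circle a thin detour around this segment. We obtain a Jordan curve $\mathcal C$ in $|z|>1$ that encloses the origin and both zeros. On it,
$$
\kappa|z-z_*|^2\le\beta(z):=\ln\big(|z|^v/|\alpha(z)|\big)\le C,
$$
where the lower bound near $z_*$ follows from $\varphi''(s_*)>0$.

On and outside $\mathcal C$, define $\zeta(z):=z^{-1}(\alpha(z)/z)^{-1/(1-v)}$, using the branch that is positive on $[z_*,\infty)$. It has a simple zero at infinity, and $|\zeta|^{1-v}=e^\beta$. Near $z_*$, we have $\zeta=e^{-w}$ with $w=\varphi(\ln z)/(1-v)=O(|z-z_*|^2)$.

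With $X(z)=\sum_iX_iz^i$, set
$$
y_i(t):=\sum_{k\ge0}\frac{\chi_k}{2\pi\mathrm i}\oint_{\mathcal C}X(z)\zeta(z)^k\alpha(z)^tz^{-i-1}dz .
$$
Each integral is a Laurent coefficient at infinity, and vanishes for $k>m+t-i$. Thus $y$ is a well-defined real solution of the uncontrolled equation. By (9), $y_i(0)=X_i$ for $i\ge1$.

*Step 4: The bound.* Let $t$ be large, $i\ge vt-g(t)-2$, and $K=(1-v)t/2$. On $\mathcal C$,
$$
|\zeta^k\alpha^tz^{-i}|=|z|^{vt-i}e^{-(t-k/(1-v))\beta},\qquad|z|^{vt-i}\le e^{C(1+g(t))}.
$$
The nonzero terms have $k\le(1-v)t+g(t)+m+2$. By (10), those with $k>K$ contribute at most $e^{C(1+g(t))-4J}$.

For the sum over $k\le K$, split $\mathcal C$ into two parts. At points near $z_*$ with $|w|\le J/(8K)$, use (11). Everywhere else $\beta\ge\kappa J/K$, and $t-k/(1-v)\ge t/2$ supplies a factor $e^{-\kappa J}$.

Concavity of $G$ gives $J\ge\kappa G(t)$. Hence
$$
|y_i(t)|\le\exp\big(C(1+g(t))-\kappa G(t)\big)\to0 .
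$$
For bounded $t$, only finitely many values in the region are nonzero. This proves the claim. ∎

### C. Data-driven lower bound

With inexact data, no scheme can guarantee the exact cancellation that Theorem 1 requires.

**Theorem 3 (Unavoidable spreading).** Let Assumptions 1 and 2 hold, and let $g$ be a divergent lag. For every scheme and every $x_0(0)\ne0$, there is a plant in $\Sigma$ on which either the trajectory does not have rate $\gamma$, or
$$
R(t)>vt-g(t)\quad\text{for infinitely many }t.
$$
In particular, a scheme with rate $\gamma$ on all of $\Sigma$ has worst-case speed at least $v$. This holds even if the scheme reads all states for free and $R(t)$ counts only nonzero inputs.

*Proof.* For an integer $k\ge1$, consider the requirement
$$
\|x(t)\|\le k(1+t)^k\gamma^t,\qquad R(t)\le vt-g(t)+k\qquad(t\ge0). \tag{12}
$$
It suffices to construct one plant on which (12) fails for every $k$. Note that (12) confines $x(t)$ to $|i|\le t+k$.

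*Construction.* Put
$$
m_t:=\max\{i_1:x_i(t)\ne0\},\qquad\xi_t:=\sum_{i_1=m_t}x_i(t).
$$
Start from the reference plant. At time $t$, after the scheme has chosen $u(t)$, select $j$ with $j_1=m_t$ and $x_j(t)\ne0$. Give $A_{j+\mathbf e_1,j}$ a consistent value within $\delta_t$ of $A_c$ such that
$$
\ell_\infty^\top\sum_{i_1=m_t+1}x_i(t+1)\ne0. \tag{13}
$$
The tolerance $\delta_t>0$ is specified below. Such a value exists, because the left side of (13) is a nonconstant affine function of the block. By convexity and Assumption 2, the consistent values near $A_c$ contain an open set.

By induction, $m_t$ is strictly increasing, so $m_t\ge t$. Thus $x_j$ vanished before time $t$, and the alteration does not change the past. Each agent is altered at most once, so the final time-invariant plant lies in $\Sigma$. If $R(t)\le m_t$, then $m_{t+1}=m_t+1$ and $\ell_\infty^\top\xi_{t+1}\ne0$.

*Tolerances.* Call $\tau$ a *$k$-good* time if $m_\tau\ge v\tau+k$ and $\ell_\infty^\top\xi_\tau\ne0$. For such a time,
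$$
r(t):=\max\{m_\tau,\ vt-g(t)+k\}
$$
satisfies (7) with $m=m_\tau$. There is a number $\delta(k,\tau)>0$, determined by $k$, $\tau$, and $x(\tau)$, such that no continuation of $x(\tau)$ has all three of the following properties for $t\ge\tau$:

- it is supported in $|i|\le t+k$;
- its norm is at most $k(1+t)^k\gamma^t$;
- its residual is at most $\delta(k,\tau)k(1+t)^k\gamma^t$ wherever $i_1>r(t)$.

Otherwise we could let the tolerance tend to zero and extract a pointwise convergent subsequence. Its limit would contradict Theorem 1.

Let $\delta_t$ be the minimum of $1$ and the finitely many numbers $\delta(k,\tau)$ for which $\tau\le t$ is $k$-good.

*Conclusion.* Suppose that (12) holds on the final plant. Since $v<1$, we have $R(t)\le t\le m_t$ for large $t$, so some time $\tau$ is $k$-good. Agents altered before $\tau$ have $i_1\le m_\tau$. All later alterations have size at most $\delta(k,\tau)$. The actual trajectory therefore has the three properties above, a contradiction. ∎

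**Remark 2 (Transmissions).** Under (2), an agent with a nonzero input is within one hop of an agent that has transmitted. Theorem 3 thus bounds the spreading of transmissions as well. More data, tighter noise descriptions, and richer looped-functionals are all proposed in [1] as routes to improvement. None of them can bring the speed below $v$ while Assumption 2 holds.

**Corollary 1 (Finite networks).** Let Assumption 1 hold. Suppose that every value of each $A_{j+\mathbf e_1,j}$ within $\varepsilon>0$ of $A_c$ is consistent when the other blocks have their reference values. For every $k$ and divergent lag $g$, there is a horizon $T$ with the following property.

On any finite network $\{|i|\le N\}$ with $N>T$, take any gains in (2), any causal transmission rule, and $|x_0(0)|=1$. Then some consistent plant violates (12) at a time $t\le T$.

*Proof.* Under (2), $x(t)$ is supported in $|i|\le t$. In the construction above, choose the agent $j$ with the largest state among those with $j_1=t$. Alter its block by $\pm\varepsilon\ell_\infty x_j^\top/|x_j|$. One of the signs gives
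$$
|\ell_\infty^\top\xi_{t+1}|\ge\varepsilon(2t+1)^{1-d}|\xi_t|.
$$
Stop altering at $\tau=\lceil k/(1-v)\rceil$. This time is $k$-good, and $|\ell_\infty^\top\xi_\tau|$ has a positive lower bound independent of the design and of $N$. If designs satisfied (12) on these plants for arbitrarily long horizons, a pointwise limit of their trajectories would contradict Theorem 1. ∎

Let $\Sigma_0$ consist of the plants in $\Sigma$ that differ from the reference plant at only finitely many agents, called *defects*. Their number and positions are unknown to the scheme.

**Corollary 2 (Exact integral test).** Consider scalar agents with $d=1$, under Assumptions 1 and 2, and let $g$ be a lag. The following are equivalent.

1. There are a scheme, possibly centralized, and a constant $C$ such that, on every plant in $\Sigma_0$, the trajectory has rate $\gamma$ and $R(t)\le vt-g(t)+C$ for all $t$.
2. The lag $g$ is convergent.

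*Proof.* Suppose that statement 1 holds and $g$ is divergent. Take $k\ge C$ and run the construction of Theorem 3. Every finite stage is a plant in $\Sigma_0$, so the bound on $R$ holds and a $k$-good time occurs. Stopping the alterations at that time contradicts Theorem 1.

Conversely, let $g$ be convergent, and choose $C$ so that $r(t):=vt-g(t)+C\ge0$. The agents with $|i|\le r(t)$ transmit at time $t$. The scheme maintains a model with finitely many defects that reproduces all received states under the inputs applied so far. It replaces the model only when a new measurement contradicts it, and always selects a model whose defects lie within the least possible radius.

After each selection, the scheme applies zero input until $r$ permanently exceeds that radius. It then applies the input of Theorem 2 for the model's state, plus the input that cancels the model's defects. Under this plan, the model's trajectory has rate $\gamma$.

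Let the true defects lie in $|i|\le N_0$. The defects of every selected model lie there too. Among such models, those reproducing the measurements form a real algebraic set in a fixed finite-dimensional space. Each replacement strictly shrinks this set. By Hilbert's basis theorem, there are only finitely many replacements.

Let $\Delta$ be the difference between the true state and the final model's state. It vanishes for $|i|\le N_0+1$ from some time on. For $|i|>N_0$, it satisfies
$$
\Delta_i(t+1)=a\Delta_i(t)+c\Delta_{i-1}(t)+c\Delta_{i+1}(t).
$$
Since $c\ne0$, induction on $|i|$ gives $\Delta=0$ from that time on. The true trajectory therefore has rate $\gamma$. ∎

### D. Data-driven controller design

We first show that the architecture of [1] attains the lower bound for scalar agents. Here the reference plant is the upper corner of the uncertainty intervals.

**Theorem 4 (Optimality of the dynamic ETS).** Consider scalar agents under Assumption 1, with $\gamma<1$. Suppose that all plants in $\Sigma$ satisfy $k_0\le A_{ii}\le a$ and $k_1\le A_{ij}\le c$, where $k_0,k_1\ge0$ and
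$$
\gamma_1:=(a-k_0)+2d(c-k_1)<\gamma .
$$
Use (2) and (3) with
$$
K_{ii}=-k_0,\quad K_{ij}=-k_1,\quad\Omega=1,\quad\lambda=1-\gamma^2,\quad\theta\ge\gamma^{-2},\quad\eta_i(0)=\bar\eta>0 .
$$
For all sufficiently small $\sigma_1,\sigma_2\ge0$, every plant in $\Sigma$ has rate $\gamma$ and $R(t)\le vt+C$, with $C$ independent of the plant. If Assumption 2 also holds, no scheme with rate $\gamma$ on $\Sigma$ has a smaller worst-case speed.

*Proof.* Let $e_i(t)$ denote the error after any transmission at time $t$. The closed loop is
$$
x_i(t+1)=(A_{ii}-k_0)x_i+k_0e_i+\sum_{j\sim i}\big[(A_{ij}-k_1)x_j+k_1e_j\big]. \tag{14}
$$
As in [1, Lemma 2], $\eta_i\ge0$. Indeed, $\rho_i\ge0$ after a transmission, and $\rho_i\ge-\eta_i/\theta$ otherwise.

*Rate.* Fix $\gamma_2\in(\gamma_1,\gamma)$. By (14), there is $\omega>0$ such that, in the $\ell^2$ norm,
$$
\|x(t+1)\|_2^2\le\gamma_2^2\|x(t)\|_2^2+\omega\|e(t)\|_2^2 .
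$$
Also, $\sum_i\rho_i\le(\sigma_1+8d\sigma_2)\|x\|_2^2-\|e\|_2^2$. Require $\omega(\sigma_1+8d\sigma_2)\le\gamma^2-\gamma_2^2$. Then
$$
V(t):=\|x(t)\|_2^2+\omega\sum_i\big(\eta_i(t)-\bar\eta\gamma^{2t}\big)
$$
satisfies $V(t+1)\le\gamma^2V(t)$. Only agents with $|i|\le t$ contribute to the sum. Hence
$$
\|x(t)\|_2^2\le\gamma^{2t}\big(|x_0(0)|^2+\omega\bar\eta(2t+1)^d\big).
$$

*A traveling majorant.* Put $M=\max\{|x_0(0)|,\sqrt{\bar\eta/\theta}\}$ and $\psi_i(t)=M\mu_*^te^{-s_*i_1}$. Then
$$
\psi_i(t+1)=a\psi_i(t)+c\sum_{j\sim i}\psi_j(t).
$$
Let $S=\sigma_1+2d\sigma_2(1+e^{s_*})^2$. Since $\mu_*>\gamma$, for small $\sigma_1,\sigma_2$ we have
$$
(\gamma^2+S/\theta)\mu_*^{-2}\le1-S. \tag{15}
$$
We prove by induction that $|x_i(t)|,|e_i(t)|\le\psi_i(t)$ for all agents, and that $\eta_i(t)\le\theta\psi_i(t)^2$ for agents that have transmitted by time $t$. This holds at $t=0$.

Suppose it holds at $t-1$. The coefficients in (14) are nonnegative, so $|x_i(t)|\le\psi_i(t)$. The positive terms of $\rho_i(t)$ therefore sum to at most $S\psi_i(t)^2$. There are two cases.

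- Agent $i$ has not transmitted before $t$. Then $e_i(t)$ equals $x_i(t)$ or zero. If the agent transmits now, (3) gives $\eta_i(t)<\theta x_i(t)^2\le\theta\psi_i(t)^2$.
- Agent $i$ has transmitted before $t$. By (15),
$$
\eta_i(t)\le(\gamma^2\theta+S)\psi_i(t-1)^2\le\theta(1-S)\psi_i(t)^2 .
$$
Either $e_i(t)=0$, or (3) gives $e_i(t)^2\le\eta_i(t)/\theta+S\psi_i(t)^2\le\psi_i(t)^2$.

This completes the induction.

*Reach.* Suppose that agent $i\ne0$ first transmits at time $t$. Up to that decision, $\rho_i\ge-\psi_i^2$. Solving the recursion for $\eta_i$ and using (3) gives
$$
\bar\eta\gamma^{2t}<\Big(\theta+\frac1{\mu_*^2-\gamma^2}\Big)\psi_i(t)^2 .
$$
Since $\psi_i(t)=M\gamma^te^{s_*(vt-i_1)}$, this means $i_1\le vt+C$. The same argument applies in all $2d$ coordinate directions, and inputs extend at most one hop farther. Optimality follows from Theorem 3. ∎

**Remark 3 (Role of the dynamic variable).** Theorem 4 allows $\sigma_2=0$, so the relative-state term is not needed for the optimal speed. On the other hand, the static rule "transmit if $\rho_i<0$", with $\sigma_2=0$ and $\sigma_1<1$, fires as soon as a silent agent has a nonzero state. On the plant constructed in Theorem 3, its speed is $1$.

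For vector agents, transient peaking of a newly activated agent could push the front forward. We limit this effect by activating agents in batches.

**Theorem 5 (Discontinuity at exact data).** Let Assumption 1 hold, let $(A_0,B)$ be controllable, and let the coupling be matched, that is, $A_c=BL$ for some $L$.

1. On the reference plant, a controller of the form (2) reaches the origin with $R(t)\le1$ and at most $n$ transmissions in total.
2. For each $v'>v$, there are $\varepsilon>0$ and a scheme with rate $\gamma$ and $R(t)\le v't+C$ on every plant whose blocks $A_{ii},A_{ij},B_i$ are within $\varepsilon$ of their reference values.

Consequently, for sets $\Sigma$ satisfying Assumption 2, the optimal worst-case speed tends to $v$ as $\Sigma$ shrinks uniformly to the reference plant.

*Proof.* Choose $K_0$ such that $A_0+BK_0$ is nilpotent, and consider
$$
u_i=K_0x_i-L\sum_{j\sim i}x_j. \tag{16}
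$$
On the reference plant, (16) decouples the agents. Only agent $0$ needs to transmit, and its state vanishes after $n$ steps. Transmitting at $t=0,\dots,n-1$ therefore brings the network to the origin at time $n$, when the held value is cleared by a timer. This proves the first statement.

For the second, let $q>0$ be a right Perron vector of $A(s_*)$. For $y\in\mathbb R^n$, define
$$
|y|_q:=\max_l\frac{|y_l|}{q_l},\qquad|y|_*:=\sum_{k<n}(2/\gamma)^k|(A_0+BK_0)^ky|_q .
$$
Then $|y|_q\le|y|_*\le C_0|y|_q$ for some $C_0$, and $|(A_0+BK_0)y|_*\le\frac\gamma2|y|_*$. Choose an integer $P$ with $C_0^{1/P}\mu_*<\gamma e^{v's_*}$.

For $kP\le t<(k+1)P$, call the agents with $|i|\le v'(k+1)P$ *awake*. They apply (16), and they and their neighbors transmit. All other inputs are zero. Thus $R(t)\le v'(t+P)+1$.

Let $N_i(t)$ equal $|x_i(t)|_*$ if agent $i$ is awake, and $|x_i(t)|_q$ otherwise. Put $W(t)=\sup_ie^{s_*|i|}N_i(t)$. We have
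$$
\sum_{j\sim i}e^{-s_*|j|}\le(2\cosh s_*+2d-2)e^{-s_*|i|}.
$$
After one step, and before any change of status, the weighted norm of a sleeping agent is therefore at most $(\mu_*+C\varepsilon)W(t)$. That of an awake agent is at most $(\gamma/2+C\varepsilon)W(t)$. Changes of status cost a factor of at most $C_0$, once every $P$ steps. For small $\varepsilon$, it follows that
$$
W(t)\le W(0)\big(\gamma e^{v's_*}\big)^t .
$$

An agent asleep at time $t-1$ has $|i|>v't$, and hence $N_i(t)\le W(0)\gamma^t$. An agent awake at time $t-1$ satisfies
$$
N_i(t)\le(\gamma/2+C\varepsilon)\sup_jN_j(t-1)\le\gamma\sup_jN_j(t-1).
$$
Induction gives $\sup_iN_i(t)\le W(0)\gamma^t$. The final assertion follows by combining this design with Theorem 3. ∎

## IV. Examples

The values below are numerical evaluations of (4).

### A. Coupled inverted pendulums

Extend the pendulum network of [1] to an infinite chain with the same physical parameters. We use the Euler discretization with step $0.01$ s, which preserves nearest-neighbor coupling:
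$$
A_0=\begin{bmatrix}1&0.01\\0.025&1\end{bmatrix},\qquad
A_c=\begin{bmatrix}0&0\\0.0125&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0.0025\end{bmatrix}.
$$
Here $\mu(s)=1+0.01\sqrt5\cosh(s/2)$. The quotient in (4) tends to infinity as $s\to0$ and to $1/2$ as $s\to\infty$. It takes the smaller values listed below, so Assumption 1 holds.

| Required rate $\gamma$ | $1$ | $0.99$ | $0.95$ |
|---|---|---|---|
| $v$, hops per step | $0.0165$ | $0.0204$ | $0.0329$ |
| Pendulums per second | $1.65$ | $2.04$ | $3.29$ |

Theorem 5 applies with $L=[5\ \ 0]$. With an exact model, only three pendulums ever act. Under Assumption 2, the activity of every scheme that stabilizes all consistent plants spreads at a worst-case speed of at least $1.65$ pendulums per second, however accurate the data are.

### B. A scalar chain

Let $\gamma=0.9$, and let $\Sigma$ be given by $A_{ii}\in[1.1,1.2]$ and $A_{ij}\in[0.04,0.05]$. Then $v\approx0.277$. By Theorems 3 and 4, this is exactly the optimal worst-case speed. The ETS (3) attains it with $k_0=1.1$ and either $k_1=0.04$ or $k_1=0$. The static rule of Remark 3 has worst-case speed $1$.

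## V. Concluding Remarks

For positive lattices with a nondegenerate front, arbitrarily small uncertainty in every coupling forces control activity to spread, in the worst case, at the open-loop front speed. For scalar agents with narrow interval uncertainty, the dynamic ETS of [1] attains this speed, so no other causal design improves on it in this respect. For scalar chains with finitely many defects, an exact integral test describes the remaining sublinear gain.

These bounds concern the reach of the activity rather than the number of packets. It remains open whether (3) itself is optimal for vector agents, and whether convergent lags are achievable with infinitely many defects. Signed couplings and general graphs are also left open.
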